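# CALIBRATING HOTELLING'S T² AND BALANCED EMPIRICAL LIKELIHOOD IN PROPORTIONAL DIMENSION WITHOUT INDEPENDENT COMPONENTS OR SYMMETRY

Claude

*Autonomous unpublished manuscript*

*Abstract:* In fixed dimension, empirical likelihood gives confidence regions for a mean without a model for the population. When $p/n\to c\in(0,1)$, the available calibrations of Hotelling's $T^2$ and of balanced adjusted empirical likelihood rely on independent components or on symmetry. We remove both requirements. We give a centre and a scale, computed from the hat matrix alone, that make $T^2$ asymptotically standard normal. They also calibrate the empirical likelihood statistic when its pseudo-observations lie at distance $s\gg n^{5/4}$. The observations are i.i.d., and we assume only that their squared standardized projections are uniformly integrable and that they avoid small neighbourhoods of subspaces of proportional codimension. The resulting confidence ellipsoid has asymptotically exact coverage, including for populations where the coverage of the $F$ ellipsoid tends to zero.

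*Key words and phrases:* Cross-validation, empirical likelihood, Hotelling's $T^2$, large dimensional data, Stein's method.

## 1. Introduction

The appeal of the empirical likelihood (EL) of Owen (1988, 1990) is that it can be calibrated without modelling the population. Let $x_1,\dots,x_n$ be i.i.d. vectors in $\mathbb R^p$ with mean $\mu$ and positive definite covariance matrix $\Sigma$, and put

$$R_n(\mu_0)=\max\Big\{\prod_{i=1}^n n\omega_i:\ \omega_i\ge0,\ \sum_i\omega_i=1,\ \sum_i\omega_ix_i=\mu_0\Big\}.\tag{1.1}$$

For fixed $p$, Wilks' theorem $-2\log R_n(\mu)\xrightarrow{d}\chi^2_p$ needs no further assumption.

Hjort, McKeague, and Van Keilegom (2009) and Chen, Peng, and Qin (2009) let $p$ grow slowly. Shen and Xu (2026) reached $p=o\{(n/\log n)^{2/3}\}$ for sub-Gaussian data. For $p/n>1/2$ the constraints in (1.1) often have no solution (Tsao (2004)). Chen, Variyath, and Abraham (2008) and Emerson and Owen (2009) repaired this by adding pseudo-observations.

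Chen, Pan, Yang, and Zhou (2015) used that device to reach $p/n=c_n\to c\in(0,1)$; see Cui et al. (2020) for $c\ge1$. They showed that the balanced adjusted EL (BAEL) statistic is equivalent, after scaling, to

$$T^2(\mu)=n(\bar x-\mu)'S^{-1}(\bar x-\mu),$$

where $\bar x$ and $S$ are the sample mean and covariance matrix. They then applied the theorem of Pan and Zhou (2011),

$$\frac{T^2(\mu)-nc_n/(1-c_n)}{\{2nc_n(1-c_n)^{-3}\}^{1/2}}\xrightarrow{d}N(0,1),\tag{1.2}$$

and recommended the asymptotically equivalent $F(p,n-p)$ calibration.

The price is a model. Result (1.2) assumes that $\Sigma^{-1/2}(x_1-\mu)$ has i.i.d. coordinates with a finite fourth moment. The recent study of the $F$ approximation by Li, Pan, and Zhou (2026) also works with independent entries. Boot and Ligtenberg (2025) allow dependent coordinates when the population is symmetric about $\mu$, which reduces the problem to a quadratic form in random signs. Without either structure, $\bar x$ and $S^{-1}$ are dependent in a way that can change even the first-order limit of $T^2/n$. Newey and Windmeijer (2009) pointed to the corresponding difficulty for many moment conditions. It is therefore natural to ask whether a nonparametric calibration exists in this regime.

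In this paper we show that it does. We construct explicit statistics $B_n$ and $V_n$, free of $\mu$, for which $\{T^2(\mu)-B_n\}/\sqrt{V_n}$ is asymptotically standard normal for every $c\in(0,1)$. The population need only satisfy a uniform integrability condition and a nondegeneracy condition. Quadratic forms need not concentrate, and the Marchenko–Pastur law need not hold.

The centre $B_n$ is a leave-two-out cross-validation estimate of the unobservable number $T^2(\mu)$. Leave-two-out constructions appear in the mean tests of Chen and Qin (2010) and Park and Ayyala (2013), which replace $T^2$ by other statistics. Central limit theorems for cross-validation usually assume stability (Austern and Zhou (2020), Bayle et al. (2020)). Here the influence of each observation on the other summands contributes to the leading variance. The preprint arXiv:2612.41595 dispenses with stability for ridge regression, with Gaussian data or smooth images of such data. Our proof combines the identity of Stein (1986) with leave-one-out expansions in the spirit of El Karoui (2018). Bessel's inequality supplies the averaging that independent coordinates would otherwise provide.

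Section 2 states the main theorems. Section 3 works out two examples analytically. All proofs are in the Appendix.

## 2. Cross-Validated Calibration

Let $H=(H_{ij})$ be the orthogonal projection onto the column space of the $n\times(p+1)$ matrix with rows $(1,x_i')$. Put $w_i=1-H_{ii}$ and, for $i\ne j$,

$$K_{ij}=\frac{H_{ij}}{w_iw_j-H_{ij}^2},\qquad \rho_{ij}=\frac{H_{ij}}{\sqrt{w_iw_j}}.\tag{2.1}$$

Set $K_{ii}=0$, $A_i=\sum_jK_{ij}$ and $\bar A=n^{-1}\sum_iA_i$. Our centre and variance are

$$B_n=\sum_{i}A_i-n,\qquad V_n=4\sum_{i}(A_i-\bar A)^2+\sum_{i\ne j}\big(4\rho_{ij}^2A_iA_j-2K_{ij}^2\big).\tag{2.2}$$

Both are affine invariant, have no tuning parameter, and cost $O(n^2p)$ operations.

To interpret $B_n$, let $\bar x_{ij}$ and $S_{ij}$ be the mean and covariance matrix of the sample without $x_i$ and $x_j$. Then

$$K_{ij}=\frac1{n-2}+\frac{(x_i-\bar x_{ij})'S_{ij}^{-1}(x_j-\bar x_{ij})}{n-3}.$$

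Thus $x_i$ and $x_j$ act as independent unbiased substitutes for the two occurrences of $\mu$ in $T^2(\mu)$.

### 2.1. Normal approximation

**Theorem 1.** *Let $x_1,\dots,x_n$ be i.i.d., with a law that may depend on $n$, and let $y=\Sigma^{-1/2}(x_1-\mu)$. Assume the following.*

1. *$p/n=c_n\to c\in(0,1)$.*
2. *The squared projections of $y$ are uniformly integrable:*
$$\lim_{t\to\infty}\ \sup_n\ \sup_{\|h\|=1}E\big[(h'y)^2\mathbf 1\{|h'y|>t\}\big]=0.$$
3. *For every $\varepsilon\in(0,1]$, with $\Pi$ ranging over the orthogonal projections of rank at least $\varepsilon p$,*
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_\Pi P(\|\Pi y\|^2\le\delta p)=0.$$

*Then $T^2$, $B_n$ and $V_n$ are well defined with probability tending to one, $V_n/n$ is bounded above and below by positive constants in probability, and*

$$\frac{T^2(\mu)-B_n}{\sqrt{V_n}}\xrightarrow{d}N(0,1).\tag{2.3}$$

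**Remark 1.** Condition 2 is the usual condition for uniform validity of Student's test (Romano (2004)), imposed in each direction. Condition 3 cannot simply be dropped. If $P(y=0)$ is a constant larger than $1-c$, then $S$ is singular with probability tending to one.

**Remark 2.** Conditions 2 and 3 hold when the coordinates of $y$ are i.i.d. from a fixed law with finite variance. To see this, split each coordinate into a bounded part and a part of small variance.

They also hold whenever the projections $h'y$ have uniformly bounded densities and uniformly bounded moments of some order above two. Indeed, $\|\Pi y\|^2\le\delta^2\operatorname{rank}(\Pi)/2$ forces half of the coordinates of $y$ in an orthonormal basis of the range of $\Pi$ to lie in $[-\delta,\delta]$. By Markov's inequality this has probability $O(\delta)$. This covers all log-concave laws, and multivariate $t$ laws with a fixed number of degrees of freedom above two.

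**Remark 3.** Theorem 1 applies to $x_i=g(X_i,\theta_0)$ for estimating functions with mean zero that satisfy Conditions 1–3. The continuous-updating Anderson–Rubin statistic equals $nT^2/(n-1+T^2)$. We therefore obtain critical values for it without the reflection invariance assumed by Boot and Ligtenberg (2025).

### 2.2. Calibration of balanced adjusted empirical likelihood

Write $d=\{T^2(\mu_0)/n\}^{1/2}$. The pseudo-observations of Emerson and Owen (2009) are

$$x_{n+1}=\mu_0-\frac sd(\bar x-\mu_0),\qquad x_{n+2}=2\bar x-x_{n+1}.$$

Let $W(\mu_0)$ be $-2$ times the logarithm of (1.1) computed from all $n+2$ points, with $W(\bar x)=0$. Put $\widetilde W=2ns^2W/(n+2)^2$.

**Theorem 2.** *Under the assumptions of Theorem 1, if $s/n^{5/4}\to\infty$, then*

$$0\le T^2(\mu)-\widetilde W(\mu)=O_p\Big(\frac ns+\frac{n^3}{s^2}\Big),\qquad \frac{\widetilde W(\mu)-B_n}{\sqrt{V_n}}\xrightarrow{d}N(0,1).$$

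**Corollary 1.** *Let $u_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$. Under the assumptions of Theorem 1, the ellipsoid*

$$\{\mu_0:\ T^2(\mu_0)\le B_n+u_\alpha\sqrt{V_n}\}$$

*covers $\mu$ with probability tending to $1-\alpha$. If $s/n^{5/4}\to\infty$, the same holds with $\widetilde W$ in place of $T^2$.*

Since the law may vary with $n$, the convergence is uniform over any class of populations on which Conditions 2 and 3 hold uniformly. We obtain no rate of convergence, and the results do not cover the unadjusted ratio (1.1).

## 3. Examples

### 3.1. Normal data

For normal data the $F$ calibration is exact, and ours agrees with it to the order that matters.

**Proposition 1.** *If the population is normal and Condition 1 holds, then*

$$B_n=\frac{nc_n}{1-c_n}+o_p(\sqrt n),\qquad \frac{V_n}n\xrightarrow{p}\frac{2c}{(1-c)^3}.$$

### 3.2. Two groups with unequal spread

Let $\epsilon$ be a symmetric random sign, let $g\sim N(0,I_{p-1})$ be independent of it, and take

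$$x_1=\big(\epsilon,\ \sqrt{1+\delta_n\epsilon}\;g'\big)',\qquad 0\le\delta_n\le1/2.\tag{3.1}$$

This sub-Gaussian population has $\mu=0$ and $\Sigma=I$, and it satisfies Conditions 2 and 3.

**Proposition 2.** *Under (3.1) and Condition 1, if $n^{1/4}\delta_n\to\infty$, then*

$$n^{-1/2}\{T^2(\mu)-nc_n/(1-c_n)\}\xrightarrow{p}\infty.$$

Regions based on (1.2) or on $F(p,n-p)$ therefore have coverage tending to zero, even if $\delta_n\to0$. The regions of Corollary 1 keep their nominal coverage.

## Appendix

By affine invariance we take $\mu=0$ and $\Sigma=I$. Put $z_i=(1,x_i')'$ and $q=p+1$, and let $z$ denote a generic copy. Then $Ezz'=I$ and $\nu:=Ez=e$, the first unit vector. We write UI for "uniformly integrable in $n$". By Condition 2, $\|z\|^2/n$ is UI, and

$$\xi\text{ independent of }z,\ \ \|\xi\|^2\text{ UI}\quad\Longrightarrow\quad(\xi'z)^2\text{ UI}.\tag{A.1}$$

Let $\hat z=z\mathbf 1\{\|z\|^2\le Ln\}$. Then $P(\hat z\ne z)\le1/L$, and

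$$\varepsilon_L:=\sup_n\|E(z-\hat z)(z-\hat z)'\|\to0\quad\text{as }L\to\infty.$$

We use the Efron–Stein, bounded differences, symmetrization and contraction inequalities as given in Boucheron, Lugosi, and Massart (2013).

**Lemma A.1.** *There are $L_0,C_0,\kappa>0$ such that, for each fixed $k$, all $L\ge L_0$ and all large $n$, we have $\sum_{i\le n-k}\hat z_i\hat z_i'\succeq(n/C_0)I$ with probability at least $1-e^{-\kappa n}$.*

**Proof.** Fix $\varepsilon>0$ and let $m=\lfloor(1+c)n/2\rfloor$. Let $N$ count the eigenvalues of $S_1=\sum_{i\le m}z_iz_i'$ below $\kappa_1n$, and let $\Pi$ project onto their eigenspace. Put $\chi=z_{m+1}'(S_1+\kappa_1nI)^{-1}z_{m+1}$.

Exchangeability gives $(m+1)E\{\chi/(1+\chi)\}\le q$, while $\chi\ge\|\Pi z_{m+1}\|^2/(2\kappa_1n)$. The range of $\Pi$ meets $e^\perp$ in dimension at least $N-1$, so Condition 3 applies. Since $\lim q/m<1$, a small $\kappa_1$ keeps $P(N\ge\varepsilon n)$ bounded away from one.

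Replacing one observation changes $N$ by at most two. Hence $N\le2\varepsilon n$ outside an exponentially small event. For $L\ge2/\varepsilon$, outside another such event, at most $\varepsilon n$ points are truncated. Then the eigenvalues of $\sum_{i\le m}\hat z_i\hat z_i'$ below $\kappa_1n$ have an eigenspace $\mathcal V$ of dimension at most $3\varepsilon n$. Any unit vector $h$ at distance more than $\sqrt\varepsilon$ from $\mathcal V$ satisfies $\sum_{i\le m}(h'\hat z_i)^2\ge\varepsilon\kappa_1n$.

For the other unit vectors we apply the small-ball argument of Koltchinskii and Mendelson (2015) to the remaining $m'=n-k-m$ points, conditionally on $\mathcal V$. By Condition 2 there is $\pi_0>0$, independent of $\varepsilon$, with $E\min(|h'\hat z|,1)\ge\pi_0$ for all unit $h$ and large $L$. By symmetrization and contraction, the largest downward deviation of $\sum_i\min(|h'\hat z_i|,1)$ from its mean, over these $h$, has expectation at most $2\sqrt{m'}(\sqrt{3\varepsilon n}+\sqrt{\varepsilon q})$.

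Choose $\varepsilon$ to make this at most $m'\pi_0/4$. By bounded differences, $\sum_i|h'\hat z_i|\ge m'\pi_0/2$ for all these $h$, outside an exponentially small event. Thus $\sum_i(h'\hat z_i)^2\ge m'\pi_0^2/4$. ∎

**Conventions.** For an index set $J$, put

$$M_J=\Big(n^{-20}I+\sum_{i\notin J}z_iz_i'\Big)^{-1},\qquad M=M_\emptyset,$$

and redefine $H_{ij}=z_i'Mz_j$. By Lemma A.1, the ridge changes $B_n$ and $V_n$ by $o_p(1)$.

We compute as if $\|M_J\|\le C_0/n$ for all $J$ of bounded size, with or without truncation. This is harmless for the following reason. Each integrand below is bounded by a power of $n$ times a sum of products of boundedly many factors $1+\|z_i\|^2$ with distinct indices. After deleting those $z_i$ as well, the exceptional event lies in an exponentially small event independent of them.

If $G=(z_a'M_{12}z_b)_{a,b\le2}$, then $(I+G)^{-1}$ is the leading $2\times2$ block of $I-H$. Therefore

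$$K_{12}=G_{12},\qquad\rho_{12}=\frac{G_{12}}{\sqrt{(1+G_{11})(1+G_{22})}},\qquad w_1=\frac1{1+z_1'M_1z_1}.$$

For a statistic $F$, let $F^{(j)}$ be its value with $z_j$ deleted, and let $\Delta_jF=F-F^{(j)}$. The symbol $\Delta^r$ denotes $r$ such differences in distinct observations. With $Y=M_{12}(z_1,z_2)$ and $D=I+\operatorname{diag}G$,

$$\Delta_1M=-w_1M_1z_1z_1'M_1,\qquad\Delta_1\Delta_2M=-Y\{(I+G)^{-1}-D^{-1}\}Y'.\tag{A.2}$$

The columns of $YD^{-1/2}$ have squared norm at most $\|M_{12}\|$. Treating $|\rho_{12}|\le1/2$ and $|\rho_{12}|>1/2$ separately, we get

$$\|\Delta_1M\|_F\le\frac Cn,\qquad\|\Delta_1\Delta_2M\|_F\le\frac{C|K_{12}|}n,\qquad\|\Delta_1Mh\|\le\frac{C|z_1'M_1h|}{\sqrt n}.\tag{A.3}$$

These bounds also hold for the truncated sample, with $C$ independent of $L$.

**Lemma A.2.** *Let $\Phi$ be a matrix-valued, permutation invariant statistic, with value $\Phi_J$ when the observations in $J$ are deleted. Let $\varphi_j=\varphi(z_j)$ and $\psi_j=\psi(z_j)$ be centred vectors with covariance matrices $\preceq I$. Then*

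$$E\Big\|\sum_j\Phi_j\varphi_j\Big\|^2\le\sum_{r=0}^1n^{1+r}E\|\Delta^r\Phi_1\|_F^2,$$

$$E\Big(\sum_{j\ne k}\varphi_j'\Phi_{jk}\psi_k\Big)^2\le C\sum_{r=0}^2n^{2+r}E\|\Delta^r\Phi_{12}\|_F^2.$$

**Proof.** This is a discrete form of the usual bound for Skorokhod integrals. A summand $F_J$ with index set $J$ integrates to zero in each $z_j$, $j\in J$. Hence

$$E\langle F_J,F_{J'}\rangle=E\langle\Delta_{J'\setminus J}F_J,\ \Delta_{J\setminus J'}F_{J'}\rangle.$$

Apply the Cauchy–Schwarz inequality and count the pairs with $|J\setminus J'|=r$. ∎

For symmetric matrices $\Phi$, define

$$\Lambda(\Phi)=\sum_{j\ne k}(z_j'\Phi_{jk}z_k-\nu'\Phi_{jk}\nu).$$

Writing $z_j=\nu+\varphi_j$ and using Lemma A.2 gives

$$\frac{E\Lambda(\Phi)^2}{n}\le C\mathcal N(\Phi),\qquad\mathcal N(\Phi)=\sum_{r=0}^2n^{1+r}E\|\Delta^r\Phi\|_F^2+\sum_{r=0}^1n^{2+r}E\|\Delta^r\Phi\,\nu\|^2.\tag{A.4}$$

Here we suppress bounded changes of sample size, which affect none of our estimates. By (A.3), $\mathcal N(M)\le C$.

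**Proof of Theorem 1.** Let $Z=\Lambda(M)$, so that $EZ^2\le Cn$. Block inversion gives $n(n-1)\nu'M\nu=n-1+T^2+o_p(1)$. In particular $T^2=O_p(n)$. By (A.2), $E|\nu'(M_{jk}-M)\nu|\le C/n^2$. Hence

$$Z=B_n-T^2(\mu)+O_p(1),\tag{A.5}$$

and it suffices to study $Z$.

In Steps 1–6 we fix a large $L$, replace each $z_i$ by $\hat z_i$ and $\nu$ by $E\hat z$, and drop the hats. Thus $\|z\|^2\le Ln$, $Ezz'\preceq I$, and constants may depend on $L$. Step 7 removes the truncation.

**Step 1 (Leave-one-out identities).** The entries of $G$ are now bounded, so $w_i$ and $w_iw_j-H_{ij}^2$ are bounded away from zero. Also $0\preceq H\preceq I$ and $M_jz_j=Mz_j/w_j$. Thus

$$|H_{ij}|\le|K_{ij}|\le C|H_{ij}|,\qquad\sum_jK_{ij}^2\le C,\qquad\Big\|\sum_j\alpha_jM_jz_j\Big\|^2\le\frac Cn\sum_j\alpha_j^2\tag{A.6}$$

for arbitrary numbers $\alpha_j$. By (A.1), $nK_{12}^2$ is UI. Since $K_{12}$ is bounded and tends to zero in probability,

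$$E\sum_j|K_{1j}|^3\to0.\tag{A.7}$$

Define $\gamma=\sum_jM_jz_j$ and $\beta=nM\nu$, keeping the factor $n$ when the sample size changes. By (A.6), both vectors are bounded and $\|\sum_jM_j\nu-\beta\|\le C/n$. Note that $A_i=z_i'\gamma^{(i)}$. Set

$$b_i=z_i'\beta^{(i)},\quad a_i=A_i-b_i,\quad\zeta_i=(w_i,a_i,b_i),\quad v_i=\sum_jK_{ij}^2,\quad t_i=\sum_jK_{ij}^2w_jA_j.$$

The squares of $a_1$ and $b_1$ are UI. Suppose $\eta_j$ is $w_ja_j$, $w_jb_j$, or a function of $z_j$ with bounded second moment. Then (A.6) and exchangeability give $E(nK_{12}^2\eta_2^2)\le C$. Hence $nK_{12}^2\eta_2$ is UI, and $\sum_jK_{1j}^2\eta_j$ is bounded in $L^2$.

From $M_k-M_{jk}=-M_kz_jz_j'M_{jk}$ and $M_kz_j=Mz_j+H_{jk}M_kz_k$ we obtain

$$\Delta_j\gamma=(1-w_jA_j)M_jz_j+R_j,\qquad\Delta_j\beta=-w_jb_jM_jz_j.\tag{A.8}$$

Here $R_j=-\sum_kH_{jk}K_{jk}M_kz_k$, and $nE\|R_j\|^2\to0$ by (A.6) and (A.7).

Let $u,\tilde u$ be two further independent copies of $z$. Put

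$$w(u)=\frac1{1+u'Mu},\quad a(u)=u'(\gamma-\beta),\quad b(u)=u'\beta,\quad f_j=u'M_jz_j,\quad k=\sqrt n\,u'M\tilde u,$$

and $\zeta(u)=(w(u),a(u),b(u))$. Then

$$\begin{aligned}
\Delta_ja(u)&=(1-w_ja_j)f_j+u'R_j,&\Delta_jb(u)&=-w_jb_jf_j,\\
|\Delta_jw(u)|&\le f_j^2,&\Delta_jk&=-\sqrt n\,w_jf_j\,\tilde u'M_jz_j.
\end{aligned}\tag{A.9}$$

By (A.1), each increment multiplied by $\sqrt n$ has a UI square.

Consequently, adding or deleting boundedly many other observations changes $\zeta_1$ and $\sqrt nK_{12}$ by $o(1)$ in $L^2$. Term by term, it changes $v_1$ and $t_1$ by $o(1)$ in $L^1$. We call this *stability*. It lets us treat any fixed number of the $z_i$ as fresh vectors like $u$ and $\tilde u$.

**Step 2 (A law of large numbers).** Let $\phi(k,\zeta;z)$ be measurable in $z$ and bounded, together with its first two derivatives in $(k,\zeta)$, uniformly in $z$ and $n$. We claim that

$$\frac1n\sum_{j\ne1}\phi(\sqrt nK_{1j},\zeta_j;z_j)-E\{\phi(\sqrt nK_{12},\zeta_2;z_2)\mid z_1\}\to0\quad\text{in }L^1.\tag{A.10}$$

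Let $F=E_{\tilde u}\phi(k,\zeta(\tilde u);\tilde u)$, where only $\tilde u$ is integrated. By exchangeability and stability, the second moment of the left side of (A.10) is $E\operatorname{Var}(F\mid u)+o(1)$. The Efron–Stein inequality bounds the first term by $nE(\Delta_1F)^2$.

Expand $\phi$ about its arguments computed without $z_1$. If $\Delta$ is the vector of increments, the remainder is at most $C\min(|\Delta|,|\Delta|^2)$. This is $o(n^{-1/2})$ in $L^2$ by uniform integrability, and so are the terms containing $R_1$ and $\Delta_1w$. By (A.9), up to such errors,

$$\Delta_1F=\sum_{l=1}^3\eta_l\;h_l'M_1z_1,\qquad h_l=E_{\tilde u}(\tilde u\,\partial_l\phi).$$

The factors $\eta_l$ are $-\sqrt nw_1f_1$, $1-w_1a_1$ and $-w_1b_1$, and their squares are UI.

The vectors $h_l$ are independent of $z_1$, and $\|h_l\|\le C$ by Bessel's inequality. Thus $\sqrt n\,h_l'M_1z_1$ is bounded and has second moment $O(1/n)$. It follows that $nE(\Delta_1F)^2\to0$, which proves (A.10).

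By smooth cutoffs, (A.10) extends to polynomials in $k$, $\zeta$ and tight functions of $z$, whenever the summands are UI. If $\phi$ does not involve $k$, stability lets us drop the conditioning. With $v(z_1)=E(v_1\mid z_1)$ and $t(z_1)=E(t_1\mid z_1)$, we obtain

$$v_1-v(z_1)\to0,\qquad t_1-t(z_1)\to0\qquad\text{in }L^1.\tag{A.11}$$

The same Efron–Stein argument, with $\nu$ in place of $h_l$, shows that $\nu'\beta$ and $\nu'\gamma$ have vanishing variances. Put $\theta_n=E\nu'\beta$. Since $E\nu'\gamma=E\sum_j\nu'M_j\nu=\theta_n+O(1/n)$, both equal $\theta_n+o_p(1)$.

**Step 3 (Integration by parts).** Let $\phi=\phi(\sqrt nK_{12},\zeta_1;z_1,z_2)$ be bounded and smooth as in Step 2. We claim that

$$E(a_1\phi)=E(v_1\partial_a\phi-t_1\partial_b\phi)+o(1).\tag{A.12}$$

Let $u,\tilde u$ play the roles of $z_1,z_2$. We have $a(u)=\sum_ju'M_j(z_j-\nu)+o(1)$ in $L^2$, and the $j$th term integrates to zero in $z_j$. Since $u'M_j\nu$ is $O(1/n)$ in $L^2$,

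$$E\{a(u)\phi\}=\sum_jE(f_j\Delta_j\phi)+o(1).$$

Expand $\Delta_j\phi$ about the full-sample arguments, so that the derivatives do not depend on $j$. The remainders and the terms in $R_j$ are negligible as in Step 2. The coefficient of $\partial_w\phi$ is at most $\sum_j|f_j|^3$ in absolute value. The coefficient of $\partial_k\phi$ is $-\sqrt n\,\tilde u'\sum_jw_jf_j^2M_jz_j$, whose second moment is at most $CE\sum_jf_j^4$ by (A.6). Both vanish by (A.7). With $t_1^*=\sum_jK_{1j}^2w_ja_j$, we are left with

$$E(a_1\phi)=E\{(v_1-t_1^*)\partial_a\phi-(t_1-t_1^*)\partial_b\phi\}+o(1).\tag{A.13}$$

By Step 2, $E|t_1^*|=E\{nK_{12}^2w_2a_2\,\psi(z_1)\}+o(1)$, where $\psi(z_1)$ is the sign of $E(t_1^*\mid z_1)$. Cut off $nK_{12}^2$ smoothly, which uniform integrability permits, and interchange the labels 1 and 2. The expectation then has the form $E(a_1\phi)$ with $\phi$ free of $a$ and $b$, so it vanishes by (A.13). This proves (A.12).

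Taking $\phi=w_1\psi(z_1)$ for a suitable sign function $\psi$, and using that $a_1^2$ is UI, also gives

$$E(w_1a_1\mid z_1)\to0\quad\text{in }L^2.\tag{A.14}$$

**Step 4 (The effect of one observation).** We show that $E(\Delta_1Z)^2\le C$ and

$$\Delta_1Z=2(A_1-\theta_n)-w_1(A_1^2-b_1^2-v_1+2t_1)+o_p(1).\tag{A.15}$$

Add $u$ to the sample and mark the new quantities with $+$. Then

$$Z^+-Z=2\Big(u'\gamma-\sum_j\nu'M_j\nu\Big)+\Lambda(M^+-M).$$

The first term is bounded in $L^2$ and yields $2(A_1-\theta_n)$.

By (A.3) and (A.4), the $L^2$ bound for the second term follows from

$$E\|\Delta^3M\|_F^2+E\|\Delta^2M\,\nu\|^2\le Cn^{-4}.\tag{A.16}$$

To prove this, give each $z_az_a'$, $a\in J$, a weight $\tau_a\in[0,1]$, and call the inverse $M(\tau)$. Then $\Delta_JM$ is the integral of the mixed derivative of $M(\tau)$ over the unit cube. Up to sign, that derivative is the sum of $M(\tau)z_az_a'M(\tau)z_bz_b'\cdots M(\tau)$ over the orderings of $J$. Write $G_{ab}=z_a'M_Jz_b$, and note that $\|M(\tau)z_a\|\le Cn^{-1/2}$.

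For $J=\{1,2,3\}$, rank-one updates give $|z_1'M(\tau)z_2|\le|G_{12}|+|G_{13}G_{23}|$. Hence

$$\|\Delta_JM\|_F\le Cn^{-1}(|G_{12}G_{13}|+|G_{12}G_{23}|+|G_{13}G_{23}|).$$

For $J=\{1,2\}$ they give

$$\|\Delta_JM\,\nu\|\le Cn^{-1/2}|G_{12}|\,(|z_1'M_J\nu|+|z_2'M_J\nu|).$$

Square each product and integrate first the vectors that occur in only one factor. This yields (A.16).

We turn to the expansion, writing $w=w(u)$. By stability, applied term by term,

$$-\sum_{j\ne k}\nu'(M^+_{jk}-M_{jk})\nu=\sum_{j\ne k}\frac{(u'M_{jk}\nu)^2}{1+u'M_{jk}u}=w\,b(u)^2+o_p(1).$$

It remains to expand $\sum_{j\ne k}(K_{jk}^+-K_{jk})$. Put $g_j=u'Mz_j=w_jf_j$. Then $\sum_jg_j^2\le C$, $\max_j|g_j|=o_p(1)$, $E_ug_j^2\le C/n$, and

$$H_{jk}^+=H_{jk}-wg_jg_k,\qquad w_j^+=w_j+wg_j^2.$$

Split

$$K_{jk}=\frac{H_{jk}}{w_jw_k}+Q_{jk},\qquad Q_{jk}=\frac{H_{jk}^3}{w_jw_k(w_jw_k-H_{jk}^2)}.$$

Let $d_j=1/w_j^+-1/w_j=-wf_j^2+O(g_j^4)$. The sum of the first parts changes by

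$$2\sum_jd_j\sum_{k\ne j}\frac{H_{jk}}{w_k}+O\Big(\sum_jd_j^2\Big)-w\Big\{\Big(\sum_j\frac{g_j}{w_j^+}\Big)^2-\sum_j\Big(\frac{g_j}{w_j^+}\Big)^2\Big\}.$$

Since $\sum_{k\ne j}H_{jk}/w_k=w_jA_j+O(\sum_k|K_{jk}|^3)$, this equals

$$-w\Big\{2\sum_jf_j^2w_jA_j+(u'\gamma)^2-\sum_jf_j^2\Big\}+o_p(1).$$

The denominators of $Q_{jk}$ stay bounded below on the segment between the old and new arguments. Taylor's formula gives $Q_{jk}^+-Q_{jk}=-w\Gamma_{jk}g_jg_k+e_{jk}$. Here $\Gamma$ is symmetric and independent of $u$, $|\Gamma_{jk}|\le CK_{jk}^2$, and

$$|e_{jk}|\le C(|K_{jk}|+|g_jg_k|)\{g_j^2g_k^2+K_{jk}^2(g_j^2+g_k^2)\}.$$

By (A.6) and the Cauchy–Schwarz inequality,

$$\sum_{j\ne k}|e_{jk}|\le C\max_j|g_j|+C\sum_{j,k}g_j^2|K_{jk}|^3=o_p(1).$$

Finally, with $\|\cdot\|_*$ the trace norm,

$$E_u\Big|\sum_{j,k}\Gamma_{jk}g_jg_k\Big|\le\|M\|\,\|\Gamma\|_*\le C\Big(\frac1n\sum_{j,k}K_{jk}^4\Big)^{1/2}=o_p(1).$$

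Collecting terms and using stability proves (A.15).

**Step 5 (The limit and its variance).** Pass to a subsequence along which $\theta_n\to\theta$ and

$$(w_1,a_1,b_1,v(z_1),t(z_1),Z/\sqrt n)\xrightarrow{d}(w,a,b,v,t,Y).$$

Put $A=a+b$, so that $EA=\theta$. By exchangeability and Step 2, $Y$ is independent of $(w,a,b,v,t)$.

We have $Z=\sum_j\xi_j$, where

$$\xi_j=(z_j-\nu)'\sum_{k\ne j}M_{jk}(z_k+\nu).$$

This integrates to zero in $z_j$, has a UI square, and equals $a_j+2b_j-2\theta_n+o_p(1)$. For smooth compactly supported $g$, Step 4 gives

$$E\frac Z{\sqrt n}\,g\Big(\frac Z{\sqrt n}\Big)=\sqrt n\,E\,\xi_1\Big\{g\Big(\frac Z{\sqrt n}\Big)-g\Big(\frac{Z^{(1)}}{\sqrt n}\Big)\Big\}=E\,\xi_1\,\Delta_1Z\;g'\Big(\frac Z{\sqrt n}\Big)+o(1).$$

The product $\xi_1\Delta_1Z$ is UI. In the limit, $E\{Yg(Y)\}=\sigma^2Eg'(Y)$, where

$$\sigma^2=E\,\xi\{2(A-\theta)-w\Omega\},\qquad\xi=a+2b-2\theta,\qquad\Omega=a(a+2b)-(v-2t).$$

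Hence $Y\sim N(0,\sigma^2)$. The variable $\Omega$ is square integrable, by Step 4 and Fatou's lemma.

Let $\mathcal D=v\partial_a-t\partial_b$. By (A.11) and (A.12), $E(a\phi-\mathcal D\phi)=0$ for smooth compactly supported $\phi(w,a,b,v,t)$. We apply this to $w\xi(a+2b)$, to $w(v-2t)$ and to $A-\theta$. In each case $a\phi-\mathcal D\phi$ is integrable. A cutoff in $t$ commutes with $\mathcal D$. A cutoff in $(a,b)$ at level $R$ adds at most

$$C(v+|t|)(1+|t|+|a|+|b|)\mathbf 1\{|a|+|b|\ge R\},$$

whose mean tends to zero as $R\to\infty$. Therefore

$$E(w\xi\Omega)=E\{w(v-2t)(a+2b)\},\qquad E\{w(v-2t)a\}=0,\qquad E\{a(A-\theta)\}=E(v-t).$$

The symmetry of $K$ gives $Et=E(wAv)$. Substituting $\xi=2(A-\theta)-a$ and $a+2b=2A-a$, we find

$$\sigma^2=4E(A-\theta)^2+4E(wAt)-2Ev.\tag{A.17}$$

Next, $|\rho_{ij}^2-w_iw_jK_{ij}^2|\le CK_{ij}^4$ and $E(A_1^2\sum_jK_{1j}^4)\to0$. Thus

$$\frac{V_n}n=\frac1n\sum_i\{4(A_i-\bar A)^2+4w_iA_it_i-2v_i\}+o_p(1).$$

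By (A.11) we may replace $v_i$ and $t_i$ by $v(z_i)$ and $t(z_i)$, because $A_1^2$ is UI and $t_1$ is bounded in $L^2$. Step 2 now gives $V_n/n\xrightarrow{p}\sigma^2$.

**Step 6 (The variance is bounded below, uniformly in $L$).** Let $r_i=r(z_i)=E(w_ib_i\mid z_i)$, whose square is UI. Applying Step 2 and (A.14) twice,

$$\begin{aligned}
E(w_1A_1t_1)&=E(r_1t_1)+o(1)=E\Big(w_2A_2\sum_jK_{2j}^2r_j\Big)+o(1)\\
&=nE(K_{12}^2r_1r_2)+o(1).
\end{aligned}\tag{A.18}$$

To bound $\operatorname{Var}A$, set $\psi=(1-r)\mathbf 1\{|r|\le R\}$, $\varphi_j=\psi(z_j)z_j-E\psi(z)z$ and $X=\sum_ju'M_j\varphi_j$. Then $EX=0$. By (A.8), stability, (A.11) and (A.14),

$$E(X\,u'\gamma)=nE(u'M_1\varphi_1\cdot u'\Delta_1\gamma)=E\{v_1\psi(z_1)(1-r_1)\}+o(1).$$

The diagonal terms of $EX^2$ sum to $E\{v_1\psi(z_1)^2\}+o(1)$. By the identity in the proof of Lemma A.2 and by (A.2), the other terms total at most

$$E\big\{n|z_1'M_{12}E(zz')M_{12}z_2|\cdot n|z_2'M_{12}\varphi_1|\,|z_1'M_{12}\varphi_2|\big\}$$

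in absolute value. The first factor is bounded and has second moment $O(1/n)$. The second factor is UI. So this expectation vanishes.

Now use $\operatorname{Var}(u'\gamma)\ge2E(X\,u'\gamma)-EX^2$ and let $R\to\infty$. This gives $\operatorname{Var}A\ge\limsup nE\{K_{12}^2(1-r_1)^2\}$. Combining with (A.17) and (A.18), and symmetrizing in the two indices,

$$\sigma^2\ge2\limsup nE\{K_{12}^2(1-r_1-r_2)^2\}.$$

Since $z_i'=e'z_iz_i'$, we have $Er_1=E\sum_iz_i'M\nu=e'\nu+o(1)\ge7/8$ for large $L$ and $n$. Also $Er_1^2\le C_0^2$. The set $\mathcal G=\{r\ge3/4\}$ therefore has probability at least $(8C_0)^{-2}$.

Put $\Sigma_{\mathcal G}=E(zz'\mathbf 1_{\mathcal G})$. Operator convexity of the inverse gives $EM_{12}\succeq I/n$, so

$$nE\{K_{12}^2\mathbf 1_{\mathcal G}(z_1)\mathbf 1_{\mathcal G}(z_2)\}=nE\operatorname{tr}\{(M_{12}\Sigma_{\mathcal G})^2\}\ge\frac nq\Big(\frac{\operatorname{tr}\Sigma_{\mathcal G}}n\Big)^2.$$

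As $r(0)=0$, the set $\mathcal G$ contains no truncated point. Condition 3 with $\Pi=I$ then bounds $\operatorname{tr}\Sigma_{\mathcal G}/n$ from below. Since $(1-r_1-r_2)^2\ge1/4$ on $\mathcal G\times\mathcal G$, we get $\sigma^2\ge\sigma_0^2>0$, with $\sigma_0$ independent of $L$ and of the subsequence.

Restoring the hats, we have proved that for every large $L$,

$$\hat Z/\hat V_n^{1/2}\xrightarrow{d}N(0,1),\qquad P(\hat V_n/n\ge\sigma_0^2/2)\to1.\tag{A.19}$$

**Step 7 (Removing the truncation).** Constants are now independent of $L$. Call a quantity *small* if it vanishes when $n\to\infty$ and then $L\to\infty$. We show that $E(Z-\hat Z)^2/n$ and $E|V_n-\hat V_n|/n$ are small.

The matrix $\hat M-M$ is positive semidefinite. Its norm is at most $C_0/n$ and its expected rank is at most $n/L$. Also $\hat M-M\preceq\sum_k\hat M_kz_kz_k'\hat M_k\mathbf 1\{\hat z_k\ne z_k\}$. Hence

$$nE\|\hat M-M\|_F^2+E\operatorname{tr}(\hat M-M)\le\frac CL,$$

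$$n^2E\|(\hat M-M)\nu\|^2\le CnE\,\nu'(\hat M-M)\nu\le C\varepsilon_L.$$

Integrate $z_1$ and $z_2$. The tight quantities $\sqrt nM_{12}z_a$, $G_{aa}$, $\sqrt nG_{12}$ and $nz_1'M_1\nu$ then differ from their hatted versions by amounts that are small in probability. By (A.2), the same holds for $n\Delta_1M$, $n^{3/2}\Delta_1\Delta_2M$ and $n^{3/2}\Delta_1M\nu$, and it holds for $\sqrt nK_{12}$ and $\sqrt n\rho_{12}$. By (A.1) and (A.3), the squared norms of these last five quantities are uniformly integrable in both $n$ and $L$. So the differences are small in $L^2$, and in particular $\mathcal N(M-\hat M)$ is small.

Write $Z-\hat Z=\Lambda(M-\hat M)+\{\Lambda(\hat M)-\hat Z\}$. The first term is handled by (A.4). The second has mean square at most $C\varepsilon_Ln$, by Lemma A.2 and (A.3), because $\operatorname{Cov}(z-\hat z)\preceq\varepsilon_LI$ and $\|\nu-\hat\nu\|^2\le\varepsilon_L$.

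Apply Lemma A.2 in the same way to

$$\gamma=\sum_jM_jz_j,\qquad\Delta_2\gamma=M_2z_2+\sum_{j\ne2}(\Delta_2M_j)z_j,$$

splitting $z_j=(z_j-\nu)+\nu$. This shows that $E\|\gamma\|^2+nE\|\Delta_2\gamma\|^2$ is bounded and that $E\|\gamma-\hat\gamma\|^2+nE\|\Delta_2(\gamma-\hat\gamma)\|^2$ is small. By Step 1, $\|\hat\gamma\|^2$ and $n\|\Delta_2\hat\gamma\|^2$ are UI for each $L$, and hence so are their untruncated versions. Therefore $A_1^2$ and $n(\Delta_2A_1)^2$ are UI, and $E(A_1-\hat A_1)^2$ is small. This settles every part of $V_n$ except the terms $\rho_{ij}^2A_iA_j$.

For those, write

$$\rho_{12}A_1-\hat\rho_{12}\hat A_1=(\rho_{12}-\hat\rho_{12})A_1^{(2)}+\hat\rho_{12}(A_1^{(2)}-\hat A_1^{(2)})+\rho_{12}\Delta_2A_1-\hat\rho_{12}\Delta_2\hat A_1.$$

Multiplied by $\sqrt n$, the last two terms vanish in $L^2$, because $\rho_{12}$ and $\hat\rho_{12}$ are bounded and tend to zero in probability. Each of $\sqrt n|\rho_{12}|$ and $\sqrt n|\hat\rho_{12}|$ is at most $C|h'z_2|$ for a unit vector $h$ determined by the observations other than $z_2$. By this bound and (A.1), the first two terms multiplied by $\sqrt n$ are small in $L^2$. The same bound shows that $\sqrt n\rho_{12}A_1$ is bounded in $L^2$. Since

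$$n\rho_{12}^2A_1A_2=(\sqrt n\rho_{12}A_1)(\sqrt n\rho_{12}A_2),$$

we conclude that $E|V_n-\hat V_n|/n$ is small and $E|V_n|\le Cn$.

Together with (A.19), these estimates give $P(V_n/n\ge\sigma_0^2/4)\to1$ and $Z/\sqrt{V_n}\xrightarrow{d}N(0,1)$. Theorem 1 follows from (A.5). ∎

**Proof of Theorem 2 and Corollary 1.** Choose coordinates in which $\mu=0$, $S=I$ and $\bar x=dh$ with $\|h\|=1$. Then $d=O_p(1)$, $x_{n+1}=-sh$ and $x_{n+2}=(s+2d)h$. With $\ell=\lambda'h$, the dual form of EL is

$$\frac W2=\max_\lambda\Big[\sum_{i\le n}\log(1+\lambda'x_i)+\log\{1+2d\ell-s(s+2d)\ell^2\}\Big].$$

The inequality $\log(1+x)\le x$ gives

$$\frac W2\le\max_\ell\{(n+2)d\ell-s(s+2d)\ell^2\}=\frac{(n+2)^2d^2}{4s(s+2d)}.$$

Thus $\widetilde W\le T^2s/(s+2d)$.

For the lower bound, take $\lambda=\ell h$ at the maximizing $\ell=O_p(n/s^2)$. Note that $\sum_{i\le n}(h'x_i)^2=n-1+nd^2$, and that $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. So the upper bound for $W/2$ is attained up to $O_p(n^4/s^4)$. Hence $T^2-\widetilde W=O_p(n/s+n^3/s^2)=o_p(\sqrt n)$. Both results now follow from Theorem 1. ∎

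**Proof of Proposition 1.** For large $L$, no point is truncated with probability tending to one. The leverages of a normal sample satisfy $\max_i|H_{ii}-c|\xrightarrow{p}0$. Since $M\sum_jz_j=e+o(1)$, (A.6) gives $\|\gamma-e/(1-c)\|\xrightarrow{p}0$.

In Step 5 we therefore have $A=\theta=1/w=1/(1-c)$ and $t=v=c/(1-c)^3$. By (A.17), $\sigma^2=2c/(1-c)^3$.

The matrix $H$ is ancillary, so $B_n$ is independent of $T^2$ by Basu's theorem. By (1.2) and (2.3), both $\{T^2-nc_n/(1-c_n)\}/\sqrt n$ and $(T^2-B_n)/\sqrt n$ converge to $N(0,\sigma^2)$. Dividing their characteristic functions gives the claim for $B_n$. ∎

**Proof of Proposition 2.** Put $\sigma_i^2=1+\delta_n\epsilon_i$. Let $P$ project onto the column space of the matrix with rows $\sigma_ig_i'$, and let $m=\operatorname{tr}(\sum_i\sigma_i^2g_ig_i')^{-1}$. With probability tending to one, $m$ lies between two positive constants. The rank-one formula and the variance of a Gaussian quadratic form give

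$$1-P_{ii}=(1+\sigma_i^2m)^{-1}+O(n^{-1/2})\quad\text{in }L^1.$$

Write $w_\pm=(1+m\pm\delta_nm)^{-1}$. Summing over $i$,

$$1-c_n=\tfrac12(w_++w_-)+O_p(n^{-1/2}).$$

Let $F$ be the $n\times2$ matrix of group indicators. By the sign symmetry of the $g_i$, the off-diagonal entries of $P$ contribute at most $2n$ in mean square to each entry of $F'PF$. Hence

$$F'(I-P)F=\tfrac n2\operatorname{diag}(w_+,w_-)+O_p(\sqrt n).$$

Block inversion gives

$$1+\frac{T^2}{n-1}=\frac n4(1,1)\{F'(I-P)F\}^{-1}(1,1)'=1+m+O_p(n^{-1/2}).$$

Since $2/(w_++w_-)=1+m-\delta_n^2m^2/(1+m)$, we conclude that

$$\frac{T^2}n-\frac{c_n}{1-c_n}=\frac{\delta_n^2m^2}{1+m}+O_p(n^{-1/2}).\qquad∎$$

## References

Austern, M. and Zhou, W. (2020). Asymptotics of cross-validation. arXiv:2001.11111.

Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. *Adv. Neural Inf. Process. Syst.* **33**.

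Boot, T. and Ligtenberg, J. W. (2025). Identification- and many instrument-robust inference via invariant moment conditions. arXiv:2303.07822.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chen, B., Pan, G., Yang, Q. and Zhou, W. (2015). Large dimensional empirical likelihood. *Statist. Sinica* **25**, 1659-1677.

Chen, J., Variyath, A. M. and Abraham, B. (2008). Adjusted empirical likelihood and its properties. *J. Comput. Graph. Statist.* **17**, 426-443.

Chen, S. X., Peng, L. and Qin, Y. L. (2009). Effects of data dimension on empirical likelihood. *Biometrika* **96**, 711-722.

Chen, S. X. and Qin, Y. L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* **38**, 808-835.

Cui, X., Li, R., Yang, G. and Zhou, W. (2020). Empirical likelihood test for a large-dimensional mean vector. *Biometrika* **107**, 591-607.

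El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* **170**, 95-175.

Emerson, S. and Owen, A. (2009). Calibration of the empirical likelihood method for a vector mean. *Electron. J. Statist.* **3**, 1161-1192.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37**, 1079-1111.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.* **2015**, 12991-13008.

Li, Y., Pan, G. and Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

Newey, W. K. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. *Econometrica* **77**, 687-719.

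Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75**, 237-249.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18**, 90-120.

Pan, G. M. and Zhou, W. (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension. *Ann. Appl. Probab.* **21**, 1860-1910.

Park, J. and Ayyala, D. N. (2013). A test for the mean vector in large dimension and small samples. *J. Statist. Plann. Inference* **143**, 929-943.

Romano, J. P. (2004). On non-parametric testing, the uniform behaviour of the $t$-test, and related problems. *Scand. J. Statist.* **31**, 567-584.

Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

Tsao, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. *Ann. Statist.* **32**, 1215-1221.

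*The variance of cross-validation in the proportional regime: exact laws and critical learners.* Preprint, arXiv:2612.41595.
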